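\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\RTKnow}{\mathbf{RTKnowCaus}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Id}{\mathtt{I}}
\newcommand{\F}{\mathtt{F}}
\newcommand{\Rzero}{\mathtt{R_0}}
\newcommand{\Rone}{\mathtt{R_1}}
\newcommand{\Ry}{\mathtt{R}_y}

\begin{document}

\title{A short proof that three monotones characterize\\ knowledge of causal influence between two bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partial knowledge of how one variable depends on another is described by a probability distribution over functions. Ansanelli \emph{et al.}\ treated such distributions as resources and found that, for binary variables, three monotones capture their order under correlated pre- and post-processing. In this work, we give a short proof of that theorem directly from the definitions. The idea is to track the smaller of the two weights on the bijections and the smaller of the two weights on the constant functions. One inequality then shows that both nonlinear monotones are nonincreasing, and three biased coin tosses carry out every conversion that the monotones allow. The proof needs no table of extremal operations, no cost construction and no analysis of facets. We also deduce that no two real-valued monotones form a complete set.
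\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

In a functional causal model, an effect is a deterministic function of its causes~\cite{Pearl}. If some of those causes are unobserved, then the function linking an observed cause $X$ to its effect $Y$ is itself uncertain. The probability distribution of that function says more than the conditional distribution of $Y$ given $X$. For example, adding a hidden uniform bit to a bit $X$ produces the same statistics as overwriting $X$ with the hidden bit, although $Y$ depends on $X$ only in the first case.

To compare such distributions, Ansanelli, Zjawin, Schmid, Y{\=\i}ng, Selby, Gilligan-Lee, Sainz and Spekkens~\cite{source} introduced the Resource Theory of Knowledge of Causal Influence, $\RTKnow$. Their main result is that three explicit quantities form a complete set of monotones when $X$ and $Y$ are bits~\cite[Prop.~3]{source}. Their proof handles each quantity by a different argument. The longest of these identifies the third quantity as the solution of an optimization problem over a family of tetrahedra.

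In this work, we prove the theorem by a single elementary argument, given in full in Sec.~\ref{sec:complete}. We prove it in its strong form: a conversion is possible if and only if none of the three quantities increases. No result of Ref.~\cite{source}, or of any other paper, is assumed. The framework and the three monotones are due to Ref.~\cite{source}, and Sec.~\ref{sec:original} explains what the two proofs share and where they differ.

\subsection{Motivation: a conversion with three coins}\label{sec:motivation}

Suppose that the channel from Alice to Bob applies the identity, the flip, the constant $0$ and the constant $1$ with weights $(8,0,2,6)$, in units of $1/16$. Alice and Bob add three layers of processing, each controlled by its own coin. With probability $1/2$, Bob overwrites the output with $1$. With probability $1/4$, Alice flips the input. With probability $1/5$, they flip both the input and the output. The weights change as follows:
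\[
(8,0,2,6)\;\longrightarrow\;(4,0,1,11)\;\longrightarrow\;(3,1,1,11)\;\longrightarrow\;(3,1,3,9).
\]

The similar-looking target $(3,1,0,12)$ cannot be reached by any protocol. To keep half of the weight on the bijections, Alice and Bob must both act reversibly half of the time. Reversible actions can at most exchange the weights $2$ and $6$ of the constants, so each constant ends up with weight at least $\frac12\cdot 2=1$. Our proof consists of making these two observations for arbitrary weights.

\section{Preliminaries}\label{sec:prelim}

\subsection{Causality}

We consider a cause $X$ and an effect $Y$ with no confounder. Both are bits, except in Sec.~\ref{sec:beyond}. The set $B$ of functions from $\{0,1\}$ to itself splits into two \emph{sectors}:
\begin{itemize}
\item the bijections $\Id(x)=x$ and $\F(x)=1-x$, which carry causal influence;
\item the constants $\Rzero(x)=0$ and $\Rone(x)=1$, which do not.
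\end{itemize}
We write $[f]$ for the point distribution on $f$. Following Ref.~\cite{source}, a distribution $\PP$ on $B$ is parametrized by
\begin{equation}\label{eq:param}
\beta=\PP(\Id)+\PP(\F),\qquad
\alpha=\frac{\PP(\F)-\PP(\Id)}{\beta},\qquad
\gamma=\frac{\PP(\Rone)-\PP(\Rzero)}{1-\beta},
\end{equation}
where $\alpha$ is defined only for $\beta>0$ and $\gamma$ only for $\beta<1$. A subscript, as in $\beta_\PP$, indicates the distribution when necessary.

\subsection{Resource theories}

A resource theory specifies a set of resources and a set of free operations that contains the identity and is closed under composition~\cite{CFS}. We write $\PP\to\QQ$ if some free operation takes $\PP$ to $\QQ$, and call $\PP$ and $\QQ$ \emph{equivalent} if each can be converted to the other. A real-valued function $M$ is a \emph{monotone} if $\PP\to\QQ$ implies $M(\PP)\geq M(\QQ)$. A family $\{M_i\}$ is a \emph{complete set of monotones}~\cite{CFS,Wolfe} if
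\begin{equation}\label{eq:complete}
\PP\to\QQ\quad\Longleftrightarrow\quad M_i(\PP)\geq M_i(\QQ)\ \text{ for every } i.
\end{equation}

\section{The Resource Theory of Knowledge of Causal Influence}

\subsection{Free resources and free operations}

The bit-to-bit resources of $\RTKnow$ are the distributions on $B$. A resource is \emph{free} if it is supported on the constants, that is, if $\beta=0$. A \emph{free operation} is given by a joint distribution $\pi$ of a pre-processing $g\in B$ and a post-processing $h\in B$. It draws $(g,h)$ independently of the unknown function $f$ and replaces $f$ by $h\circ f\circ g$, so it takes $\PP$ to
\begin{equation}\label{eq:free}
\QQ=\sum_{f,g,h\in B}\pi(g,h)\,\PP(f)\,[h\circ f\circ g].
\end{equation}
Two free operations performed in succession amount to one, whose random pair is $(g\circ g',\,h'\circ h)$.

\subsection{Bit-to-bit scenario: complete set of monotones}\label{sec:complete}

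For a nonfree resource, the three quantities of Ref.~\cite{source} are
\begin{equation}\label{eq:monotones}
M_\beta=\beta,\qquad M_{|\alpha|}=|\alpha|,\qquad
M_{|\gamma|,\beta}=\frac{\beta}{1-|\gamma|(1-\beta)},
\end{equation}
with $M_{|\gamma|,\beta}=1$ when $\beta=1$. On free resources we set all three to zero.\footnote{Ref.~\cite{source} leaves $M_{|\alpha|}$ undefined on free resources. This makes no difference to the criterion. Whether or not $M_{|\alpha|}$ is compared, a free target always passes the test, and a free source with a nonfree target always fails it because of $M_\beta$.}

\begin{thm}\label{thm:main}
The functions $M_\beta$, $M_{|\alpha|}$ and $M_{|\gamma|,\beta}$ are a complete set of monotones for bit-to-bit resources. That is, $\PP\to\QQ$ if and only if each of them is at least as large at $\PP$ as at $\QQ$.
\end{thm}

\begin{proof}
If $\QQ$ is free, both statements hold: drawing $h$ from $\QQ$ converts any resource to $\QQ$, and the three functions are nonnegative and vanish at $\QQ$. So let $\beta_\QQ>0$.

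Denote the smaller weight in each sector by
\[
u_\PP=\min\{\PP(\Id),\PP(\F)\},\qquad v_\PP=\min\{\PP(\Rzero),\PP(\Rone)\}.
\]
Since $|p-q|=p+q-2\min\{p,q\}$, every nonfree resource has
\begin{equation}\label{eq:min}
M_{|\alpha|}=1-2u/\beta,\qquad M_{|\gamma|,\beta}=\frac{1}{1+2v/\beta}.
\end{equation}
The three inequalities in the theorem therefore say exactly that, for some $\lambda\in(0,1]$,
\begin{equation}\label{eq:criterion}
\beta_\QQ=\lambda\beta_\PP,\qquad u_\QQ\geq\lambda u_\PP,\qquad v_\QQ\geq\lambda v_\PP.
\end{equation}

\medskip\noindent
\textbf{(Only if side)} Suppose that Eq.~\eqref{eq:free} holds, and let $\lambda$ be the probability that $g$ and $h$ are both bijections. The composite $h\circ f\circ g$ is a bijection exactly when all three factors are, so $\beta_\QQ=\lambda\beta_\PP$, and $\lambda>0$. Keeping only the terms of Eq.~\eqref{eq:free} with $g$ and $h$ bijective gives, for each $k\in B$,
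\begin{equation}\label{eq:key}
\QQ(k)\;\geq\sum_{g,h\text{ bijective}}\pi(g,h)\,\PP(h^{-1}\circ k\circ g^{-1}).
\end{equation}
Here $h^{-1}\circ k\circ g^{-1}$ lies in the same sector as $k$. Hence $\QQ(k)\geq\lambda u_\PP$ if $k$ is a bijection, and $\QQ(k)\geq\lambda v_\PP$ if $k$ is a constant. This is Eq.~\eqref{eq:criterion}.

\medskip\noindent
\textbf{(If side)} Suppose that Eq.~\eqref{eq:criterion} holds. Let $\Ry$ be a constant of largest weight under $\PP$, and post-process by $\Ry$ with probability $1-\lambda$. The result $\PP'=\lambda\PP+(1-\lambda)[\Ry]$ satisfies
\[
\beta_{\PP'}=\lambda\beta_\PP=\beta_\QQ,\qquad u_{\PP'}=\lambda u_\PP\leq u_\QQ,\qquad v_{\PP'}=\lambda v_\PP\leq v_\QQ.
\]
In each sector, then, the two weights of $\QQ$ have the same sum as those of $\PP'$ and lie between them. They are thus obtained by exchanging the two weights of $\PP'$ with a suitable probability. Each of these two random exchanges is a free operation that leaves the other sector alone, because
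\begin{align*}
f&\mapsto f\circ\F &&\text{exchanges $\Id$ and $\F$, and fixes $\Rzero$ and $\Rone$;}\\
f&\mapsto \F\circ f\circ\F &&\text{exchanges $\Rzero$ and $\Rone$, and fixes $\Id$ and $\F$.}
\end{align*}
Performing them in turn takes $\PP'$ to $\QQ$.
\end{proof}

Ref.~\cite[Lemma~4]{source} also shows that the three values give a canonical form and that none of them can be omitted. Both facts follow from Theorem~\ref{thm:main}, as does the stronger statement that no other choice of monotones does better.

\begin{lem}\label{lem:canonical}
Two bit-to-bit resources are equivalent if and only if they agree on $M_\beta$, $M_{|\alpha|}$ and $M_{|\gamma|,\beta}$. For $0<\beta<1$, this means that they agree on $(|\alpha|,\beta,|\gamma|)$. No two of the three monotones determine the equivalence class, and every complete set of real-valued monotones has at least three members.
\end{lem}

The proof is in Appendix~\ref{app:lemma}.

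\subsection{Interpretation of the monotones}

By Eq.~\eqref{eq:min}, the two nonlinear monotones express the same rule, once for each sector: \emph{the smaller weight in a sector cannot shrink by a larger factor than the probability of causal connection does.}

Moreover, each monotone can be spent on its own. Mixing in the more likely constant multiplies $\beta$, $u$ and $v$ by the same $\lambda>0$, so it affects only $M_\beta$. Randomly flipping the input affects only $M_{|\alpha|}$. Randomly flipping the input and output together affects only $M_{|\gamma|,\beta}$. These are the three coins of Sec.~\ref{sec:motivation}, and only the last has to be shared between Alice and Bob.

\subsection{Monotones beyond the bit-to-bit scenario}\label{sec:beyond}

For arbitrary finite alphabets, free operations are again given by Eq.~\eqref{eq:free}, with $f$, $g$ and $h$ ranging over functions between the appropriate sets. The image of $h\circ f\circ g$ is never larger than that of $f$, so the probability that the image has at least $j$ elements is a monotone for every $j$, as observed in Ref.~\cite[Thm.~8]{source}. For bits, the only nontrivial member of this family is $M_\beta$. Our argument supplies analogues of the other two monotones.

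\begin{prop}
Consider resources and free operations built from functions of a fixed finite set to itself, and let $\beta_\PP$ be the total weight that $\PP$ gives to the bijections. Let $S$ be a nonempty set of functions that is closed under pre- and post-composition with bijections. Then
\[
M_S(\PP)=\frac{\beta_\PP}{\beta_\PP+|S|\min_{f\in S}\PP(f)},
\]
with $M_S(\PP)=0$ when $\beta_\PP=0$, is a monotone.
\end{prop}

\begin{proof}
Let $\PP\to\QQ$. We may assume $\beta_\QQ>0$. A composite of self-maps of a finite set is bijective exactly when every factor is, so $\beta_\QQ=\lambda\beta_\PP$, where $\lambda$ is the probability that $g$ and $h$ are bijections. Eq.~\eqref{eq:key} still holds and gives $\min_S\QQ\geq\lambda\min_S\PP$. Hence $M_S(\QQ)\leq M_S(\PP)$.
\end{proof}

For nonfree bit-to-bit resources, taking $S$ to be the constants gives $M_{|\gamma|,\beta}$, and taking it to be the bijections gives $1/(2-M_{|\alpha|})$. We make no claim of completeness for larger alphabets.

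\section{Discussion}

\subsection{Connection with the original proof}\label{sec:original}

The only earlier proof that we know of is that of Ref.~\cite[Sec.~4.4.1 and App.~B]{source}. It begins by tabulating the action of the sixteen extremal free operations, from which the monotonicity of $M_\beta$ is read off. For $M_{|\alpha|}$, it computes the value of $\alpha$ after a general six-term mixture. For $M_{|\gamma|,\beta}$, it applies the cost construction of Gonda and Spekkens~\cite{GS} to a one-parameter family of resources. This requires finding the tetrahedron below each member of the family, deciding by cases which facet of the optimal tetrahedron contains a given resource, and solving for the coefficients on two facets. In our proof, Eqs.~\eqref{eq:min} and~\eqref{eq:key} take the place of all of this.

The three operations on our ``if'' side already appear in Ref.~\cite{source}. The two exchanges are items (v) and (vii) of its Sec.~4.4.1, and its Sec.~4.4.4 notes that mixing in the favoured constant preserves $M_{|\gamma|,\beta}$. Its Sec.~4.4.3 also remarks, with an illustrative example, that the faces of the set of resources reachable from a given one lie on level sets of the monotones. That remark is the geometric content of Theorem~\ref{thm:main}. What we add is the description by the smaller weights, which makes both directions verifiable without determining any polytope.

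\subsection{Connection with the Average Causal Effect}

The completeness argument in Ref.~\cite[App.~B]{source} shows that the three values determine the equivalence class of a resource. Eq.~\eqref{eq:complete} asks for more, which is why our proof includes a protocol.

The Average Causal Effect, $\PP(\Id)-\PP(\F)$, illustrates the difference. Its absolute value is the monotone $M_\beta M_{|\alpha|}$~\cite[Sec.~5.1]{source}. The triple $(M_\beta,\,M_\beta M_{|\alpha|},\,M_{|\gamma|,\beta})$ determines the original triple, and hence the equivalence class. It equals $(1,\frac13,1)$ at $\frac23[\Id]+\frac13[\F]$ and $(\frac13,\frac13,1)$ at $\frac13[\F]+\frac23[\Rzero]$. Nevertheless, the first resource cannot be converted to the second, since $M_{|\alpha|}$ would rise from $\frac13$ to $1$.

\subsection{The relation to Shannon theory}

Applying correlated pre- and post-processings to stochastic maps, in place of distributions over functions, gives Shannon's inclusion order on channels~\cite{Shannon}. Nasser characterized that order by a family of games~\cite{Nasser}. Zhang and Tepedelenlio\u{g}lu found necessary conditions for it in terms of majorization, for doubly stochastic and circulant channels~\cite{ZT}. These results concern a different order, in which $\frac12[\Id]+\frac12[\F]$ and $\frac12[\Rzero]+\frac12[\Rone]$ are the same object. Majorization is nonetheless a common thread: our random exchange is the two-entry case of the classical fact that a vector majorized by another is a mixture of its permutations~\cite{MOA}.

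\section{Conclusions}

We have shown that the order on bit-to-bit resources follows from two observations. The reversible part of a free operation puts a lower bound on every weight in each sector, and any target that respects these bounds is reached by one random reset and two random exchanges. The first observation holds for self-maps of any finite set. The second relies on being able to permute each sector while fixing the other. Finding a substitute for it is a natural next step towards a complete set of monotones for larger alphabets.

\appendix

\section{Proof of Lemma~\ref{lem:canonical}}\label{app:lemma}

\begin{proof}
The first claim is Theorem~\ref{thm:main} applied in both directions. The second holds because $M_{|\gamma|,\beta}$ is strictly increasing in $|\gamma|$ for fixed $0<\beta<1$.

For $0<b\leq m\leq1$ and $0\leq a\leq1$, put $u=b(1-a)/2$ and $v=(b/m-b)/2$. Then $0\leq u\leq b/2$ and $0\leq v\leq(1-b)/2$. By Eq.~\eqref{eq:min}, the three monotones take the values $(b,a,m)$ at the resource
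\[
u[\Id]+(b-u)[\F]+v[\Rzero]+(1-b-v)[\Rone].
\]
In particular, all eight corners of the box $\{\frac14,\frac12\}\times\{0,1\}\times\{\frac12,1\}$ are attained. Two corners that differ in one coordinate give inequivalent resources that agree on the other two monotones. This proves the third claim.

The last claim follows by the standard argument of Dushnik and Miller on order dimension~\cite{DM}. For $i=1,2,3$, let $\QQ_i$ be a resource at the corner where only coordinate $i$ takes its higher value, and let $\PP_i$ be one at the opposite corner. By Theorem~\ref{thm:main}, $\PP_i\to\QQ_j$ exactly when $i\neq j$. A complete set must therefore contain, for each $i$, a monotone $N$ with $N(\QQ_i)>N(\PP_i)$. If the same $N$ served two indices $i\neq j$, we would have
\[
N(\QQ_i)>N(\PP_i)\geq N(\QQ_j)>N(\PP_j)\geq N(\QQ_i),
\]
which is impossible. So the set has at least three members.
\end{proof}

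\end{document}
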